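\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{Exponentially Slow Training in Convnets for Raw Audio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Why does training fail to find a filterbank that an engineer can write down by hand? We prove that, on tonal sounds, long Gaussian filters sit behind a free-energy barrier which the subsequent layers cannot remove. Consider the task of telling amplitude modulation from frequency modulation in a sum of three sinusoids. Let a network with filters of length $T$ start from a nearly zero output and follow Langevin dynamics at inverse temperature $\beta$, where $T\log T\ll\beta\ll T^2/\log T$. Then every network of polynomial size with few Gaussian filters stays at chance level for a time $\exp(cT^2/\beta)$, however large the training set. This exponent is optimal up to the constant. A convnet with a single filter, which is subject to this bound, learns the task in constant time if the filter starts from a hand-crafted one. We determine the exponent for a general class of tasks whose labels are carried by phase, and we show that the ill-conditioning of random filterbanks persists during their training.
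\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{convolutional} neural network (convnet) for raw audio begins with a filterbank $\Phi$ made of $J$ filters of length $T$. The filters can be designed or learned, and the outcome of learning depends on where they start \cite{anderson}. In phone recognition, for example, random initial filters do much worse than filters which start on the mel scale and are then fine-tuned \cite{zeghidour}.

Haider, Lostanlen, Ehler, and Balazs \cite{haider} looked for the cause in the statistics of Gaussian filterbanks. They found that the energy $\|\Phi x\|^2$ fluctuates most for locally periodic signals, and that few long filters make $\Phi$ ill-conditioned. An extension to strided filterbanks is given in \cite{aliasing}. These results concern untrained filters. Two questions remain from \cite{haider}: whether the instabilities survive training, and why training misses good filters that the network is able to represent.

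General lower bounds for learning do not settle these questions. For a task carried by Fourier phases, Ricci, Merger, and Goldt \cite{ricci} obtain polynomial sample complexities for online stochastic gradient descent (SGD). Barzilai and Shamir \cite{barzilai} prove limitations of SGD on multi-index models. The symmetry method of Ng \cite{ng} and of Abbe and Boix-Adser\`a \cite{abbe} allows arbitrary later layers, but it needs an exact invariance of the training algorithm. Moreover, the time bound of \cite{abbe} scales as the inverse of a mean square correlation, which is only polynomially small for our tasks. Exponential bounds from free-energy barriers are known in tensor PCA and other inference problems \cite{benarous,franzparisi,coldstart}. There, the sampler moves in the space of the unknown signal, and the barrier is expressed by its overlap with, or distance to, that signal.

In this article, we answer both questions for Langevin training on sustained tones. On a class of \emph{phase tasks of order $d\geq2$}, the best training time from a Gaussian start is
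\begin{equation}\label{eq:law}
\exp\big(\Theta(s_*)\big),\qquad s_*=\big(T^d/\beta\big)^{1/(d-1)},
\end{equation}
where $\beta$ is the inverse temperature. The optimum is taken over all networks of polynomial size that may follow the filterbank. Among these tasks are some which an ordinary convnet learns in constant time from a hand-crafted filter. The frequencies range over a continuum, and no exact symmetry of the training algorithm is assumed.

We borrow the barrier principle from \cite{benarous,franzparisi}. From Harel \emph{et al.} \cite{harel}, see also \cite{tsipory}, we borrow the use of the second law of thermodynamics to compare trained and initial weights. Their comparison loses a factor $e^{O(\beta)}$, which is too large here. Our new step is to measure progress by the correlation of the network's output with the label. We prove a large deviation inequality for this correlation which does not depend on the later layers. It provides a barrier for every architecture at once, and lowers the factor to $e^{O(s_*)}$ until the barrier is crossed.

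Section \ref{sec:static} defines the tasks and establishes the inequality. Section \ref{sec:dynamic} derives the lower bound on training time, compares it with hand-crafted initialization, and shows that it is attained.

\section{Tonal Sounds through a Random Filterbank}\label{sec:static}

Signals are indexed by $\ZZ$. For filters $w_1,\dots,w_J\in\RR^T$ we write
\[
(\Phi x)[n,j]=(x*w_j)[n]=\sum_{\tau=0}^{T-1}w_j[\tau]x[n-\tau],
\qquad
\hat w_j(\xi)=\sum_{\tau=0}^{T-1}w_j[\tau]e^{-2\pi\ii\xi\tau}.
\]
As in \cite{haider}, a \emph{random filterbank} has i.i.d.\ filters $w_j\sim\mathcal N(0,\sigma^2I)$ with $\sigma^2=(JT)^{-1}$. Our sounds are sums of $k$ partials:
\begin{equation}\label{eq:sound}
x[n]=\operatorname{Re}\sum_{i=1}^k a_ie^{2\pi\ii\xi_in},
\qquad
(\Phi x)[n,j]=\operatorname{Re}\sum_{i=1}^k a_i\hat w_j(\xi_i)e^{2\pi\ii\xi_in}.
\end{equation}
The task is always fixed, and $T$ is large enough in terms of it. The letter $K$ denotes constants that may change from line to line. They depend only on the task and, where one is specified, on an accuracy $\eps$.

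\subsection{Labels that autocorrelation does not reveal}

\begin{defn}\label{def:task}
Let $2\leq d\leq k$, and let $M\in\ZZ^{k\times d}$ be such that any $d$ of its rows are linearly independent. Let $\zeta\in\RR^d$, $a\in\CC^k$, and $y\in\{\pm1\}$ be random, with $0<|a_i|\leq1$, and put $\xi=M\zeta$. The law of $(x,y)$ is a \emph{phase task of order $d$} if the following hold.
\begin{enumerate}
\item[(i)] The vector $\zeta$ has a bounded density. For some $\Delta>0$, the sequence $0,\xi_1,\dots,\xi_k,\frac12$ always increases in steps of at least $\Delta$.
\item[(ii)] There is a closed subgroup $G$ of the unit circle such that, given $\zeta$, the law of $a$ is invariant under entrywise multiplication by $G^k$.
\item[(iii)] The function $\eta(\zeta,a)=\EE[y\mid\zeta,a]$ averages to zero when any $k-d+1$ entries of $a$ are multiplied by independent uniform elements of $G$.
\end{enumerate}
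The task is \emph{noiseless} if $y$ is a function of $(\zeta,a)$. It is \emph{elementary} if there are a finite filter $\psi$, a smooth Lipschitz function $\varphi$, and an integer $N$ such that, almost surely,
\begin{equation}\label{eq:margin}
y\,P_\psi(x)\geq2,\qquad\text{where}\quad P_w(x)=\frac1N\sum_{n=0}^{N-1}\varphi\big((x*w)[n]\big).
\end{equation}
\end{defn}

Thus $d$ counts the free frequencies. By (ii) and (iii), the label cannot be guessed from the autocorrelation $R_{xx}(t)=\frac12\sum_i|a_i|^2\cos(2\pi\xi_it)$, even with the phases of $d-1$ partials at hand. An elementary task is solved by one designed filter, a pointwise nonlinearity, and average pooling.

\begin{prop}\label{prop:examples}
The following are phase tasks.
\begin{enumerate}
\item[(a)] \emph{Tones with random phases.} Assume \emph{(i)}, and let the phases of the $a_i$ be independent and uniform given $(\zeta,|a|)$. Take any balanced label which is independent of $R_{xx}$ and whose conditional law is invariant under time shifts of $x$.
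\item[(b)] \emph{AM versus FM, $d=2$.} Let $\zeta$ be uniform on $[0.10,0.11]\times[0.005,0.01]$, and let the sign $y$ and the angles $\phi,\phi'$ be uniform, all independent. Put
\[
\xi=(\zeta_1-\zeta_2,\ \zeta_1,\ \zeta_1+\zeta_2),\qquad
a=\big(\tfrac y2e^{\ii(\phi-\phi')},\ e^{\ii\phi},\ \tfrac12e^{\ii(\phi+\phi')}\big).
\]
\item[(c)] \emph{Combination tones, any $d\geq2$.} Let $\zeta$ be uniform on a suitable cube, $y$ a uniform sign, and $a_1,\dots,a_d$ uniform on the unit circle, all independent. Put $\xi=(\zeta,\ \zeta_1+\dots+\zeta_d)$ and $a_{d+1}=y\,a_1\cdots a_d$.
\end{enumerate}
Tasks \emph{(b)} and \emph{(c)} are noiseless and elementary. For $\psi$, one may take any filter whose response is close enough to a pure delay on the occupied frequencies.
\end{prop}

The proof is in the appendix. In (b), a carrier at $\zeta_1$ is modulated at rate $\zeta_2$. This is the classical comparison between amplitude modulation and quasi-frequency modulation in psychoacoustics \cite{mathes}.

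\subsection{Moments of the correlation with the label}

For a measurable function $h$ with values in $[-1,1]$, define
\[
C=\EE_{x,y}\big[y\,h(\Phi x)\big],\qquad V=\EE_x\big[h(\Phi x)^2\big].
\]
Both are functions of the filters.

\begin{thm}\label{thm:static}
For every phase task of order $d$ there is a constant $K_0$ such that, for a random filterbank, every fixed $h$, and every $s\geq J$,
\begin{equation}\label{eq:static}
\PP\big[C^2>K_0(s/T)^d\,V\big]\leq e^{-s}.
\end{equation}
\end{thm}

The function $h$ may use all samples of all subbands and have any complexity. We stress the factor $V$: in Section \ref{sec:dynamic}, it prevents a network from gaining anything by rescaling its output. The proof uses Hoeffding's decomposition and the following standard inequality; see \cite{delapena} for both techniques.

\begin{lem}\label{lem:mz}
If $X_1,X_2,\dots$ are finitely many bounded random variables, independent and centered conditionally on some $\sigma$-field, then $\|\sum_lX_l\|_{L^r}^2\leq4r\sum_l\|X_l\|_{L^r}^2$ for $r\geq2$.
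\end{lem}

Indeed, conditional symmetrization and Khintchine's inequality bound the left side by $4r\|\sum_lX_l^2\|_{L^{r/2}}$, and the triangle inequality concludes.

\begin{proof}[Proof of Theorem \ref{thm:static}]
\emph{Step 1: slicing the frequencies.} Split the support of $\zeta$, which is bounded, into finitely many Borel pieces $Q$ on each of which every $\xi_i$ stays in an interval $I_i$ of length $\Delta/(16k)$. The pieces do not depend on $T$. For each piece, the $2k$ intervals $\pm I_i$ are at mutual distance at least $\Delta/2$ modulo one.

For $o\in[0,1)^d$, let $\mathcal Z_{Q,o}=Q\cap T^{-1}(o+\ZZ^d)$. Let $\pi_\zeta$ be $T^{-d}$ times the density at $\zeta$, so that $\pi_\zeta\leq KT^{-d}$. Put
\[
C_{Q,o}=\sum_{\zeta\in\mathcal Z_{Q,o}}\pi_\zeta\,\EE[yh\mid\zeta],\qquad
V_{Q,o}=\sum_{\zeta\in\mathcal Z_{Q,o}}\pi_\zeta\,\EE[h^2\mid\zeta],\qquad
R_{Q,o}=\frac{C_{Q,o}^2}{V_{Q,o}},
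\]
with $0/0=0$. Then $C=\sum_Q\int C_{Q,o}\,do$ and $V=\sum_Q\int V_{Q,o}\,do$. The Cauchy--Schwarz inequality gives $C^2\leq V\sum_Q\int R_{Q,o}\,do$. By the inequalities of Minkowski and Markov, it suffices to show for almost every $o$ that
\begin{equation}\label{eq:goal}
\|R_{Q,o}\|_{L^s}\leq K(s/T)^d.
\end{equation}
Fix $Q$ and $o$, and write $R=R_{Q,o}$. Discarding a null set of $o$, we may assume that (ii) and (iii) hold at every $\zeta\in\mathcal Z_{Q,o}$ with $\pi_\zeta>0$.

\emph{Step 2: removing spectral leakage.} Let $\Xi_i\subset I_i$ be the set of values of $\xi_i$ on $\mathcal Z_{Q,o}$, and $\Xi=\bigcup_i\Xi_i$. As $M$ has integer entries, each $\Xi_i$ lies in a coset of $T^{-1}\ZZ$. Hence $|\Xi_i|\leq\Delta T/(8k)$. By \eqref{eq:sound}, $R$ is a function of the vectors
\[
Z_\xi=\big(\hat w_j(\xi)/(\sigma\sqrt T)\big)_{j\leq J},\qquad\xi\in\Xi.
\]
For one filter, these variables and their conjugates have the covariance matrix
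\[
\Gamma[\xi,\xi']=\frac1T\sum_{\tau=0}^{T-1}e^{-2\pi\ii(\xi-\xi')\tau},\qquad\xi,\xi'\in\Xi\cup(-\Xi).
\]
Its diagonal entries equal one. An off-diagonal entry vanishes if $\xi$ and $\xi'$ lie in the same interval, and otherwise has modulus at most $1/(\Delta T)$. There are at most $\Delta T/4$ rows, so the eigenvalues $e_l$ of $\Gamma-I$ satisfy $\sum_le_l^2\leq1/16$.

The covariance of the real and imaginary parts, each multiplied by $\sqrt2$, is unitarily equivalent to $\Gamma$. Let $\PP_0$ be the law under which the $Z_\xi$ are independent standard complex Gaussian vectors. A Gaussian integral gives
\[
\EE_0\big[(d\PP/d\PP_0)^2\big]=\prod_l(1-e_l^2)^{-J/2}\leq e^{J/16}.
\]
Since $s\geq J$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:change}
\|R\|_{L^s(\PP)}\leq2\|R\|_{L^{2s}(\PP_0)}.
\end{equation}

\emph{Step 3: randomizing the phases.} The law $\PP_0$ is unchanged if each $Z_\xi$ is multiplied by an independent uniform $u_\xi\in G$. We do so and condition on the $Z_\xi$. For a given $\zeta$, write $u=(u_{\xi_1},\dots,u_{\xi_k})$. By \eqref{eq:sound}, the value of $h$ has the form $h_\zeta(ua)$. By (ii), $V_\zeta=\EE[h_\zeta(ua)^2\mid\zeta]$ does not depend on $u$, and
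\[
F_\zeta(u):=\EE[y\,h_\zeta(ua)\mid\zeta]=\EE[\eta(\zeta,\bar ua)\,h_\zeta(a)\mid\zeta],
\qquad|F_\zeta|\leq\sqrt{V_\zeta}.
\]
Let $\Pi_i$ denote averaging over the $i$th entry of $u$. Then $F_\zeta$ is the sum over $S\subset\{1,\dots,k\}$ of
\[
F_{\zeta,S}=\prod_{i\in S}(1-\Pi_i)\prod_{i\notin S}\Pi_i\,F_\zeta,
\qquad|F_{\zeta,S}|\leq2^k\sqrt{V_\zeta}.
\]
By (iii), the terms with $|S|<d$ vanish.

For any other $S$, choose distinct $i_1,\dots,i_d\in S$. Group the terms of $\sum_\zeta\pi_\zeta F_{\zeta,S}$ by the value of $\xi_{i_1}$. Given the $u_\xi$ with $\xi\notin\Xi_{i_1}$, the groups are independent and centered, so Lemma \ref{lem:mz} applies. We repeat this within each group for $i_2,\dots,i_d$. Any $d$ partials determine $\zeta$, so the final groups are single terms. Hence
\[
\Big\|\sum_\zeta\pi_\zeta F_{\zeta,S}\Big\|_{L^r}^2
\leq(4r)^d4^k\sum_\zeta\pi_\zeta^2V_\zeta\leq K(r/T)^d\,V_{Q,o}.
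\]
We sum over $S$, take $r=4s$, and divide by $V_{Q,o}$, which does not depend on the $u_\xi$. The resulting bound on $R$ in $L^{2s}$ is uniform in the $Z_\xi$. With \eqref{eq:change}, it proves \eqref{eq:goal}.
\end{proof}

\section{Large Deviations meet Langevin Dynamics}\label{sec:dynamic}

A \emph{network} is a real function $f_\theta(x)=g(v,\Phi x)$ with parameters $\theta=(w,v)\in\RR^p$, where $w$ collects the filters. The \emph{back-end} $g$ is any measurable function for which $f_\theta(x)$ is $C^2$ in $\theta$, with a gradient bounded uniformly in $\theta$ and $x$. Given $m$ independent examples $(x_l,y_l)$, the logistic training loss and the test error are
\[
L(\theta)=\frac1m\sum_{l=1}^m\ell\big(y_lf_\theta(x_l)\big),\quad\ell(z)=\log(1+e^{-2z}),
\qquad
\err(\theta)=\frac{1-\EE_{x,y}[y\sign f_\theta(x)]}2.
\]
Let $\gamma=\mathcal N(0,\Sigma)$, where $\Sigma$ is diagonal, positive, and equal to $\sigma^2$ on the filter taps. Training is gradient flow with weight decay and noise:
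\begin{equation}\label{eq:sde}
d\theta_t=-H\big(\nabla L(\theta_t)+\beta^{-1}\Sigma^{-1}\theta_t\big)\,dt+\sqrt{2H/\beta}\;dW_t,
\qquad1\leq\beta\leq m/2.
\end{equation}
Here $H$ is a diagonal matrix of learning rates in $[0,1]$, and the Brownian motion $W$, the data, and $\theta_0$ are independent. As in \cite{harel}, the weight decay is the one which preserves $\gamma$ in the absence of a loss.

We speak of a \emph{Gaussian start of size $\Lambda\geq2$} if
\begin{itemize}
\item $p$, $\beta$, $\|\Sigma\|$, $\|\Sigma^{-1}\|$, and $\sup\|\nabla_\theta f_\theta(x)\|$ are at most $\Lambda$;
\item the law of $\theta_0$ has density at most $\Lambda$ with respect to $\gamma$;
\item the initial output satisfies $|f_{\theta_0}(x)|\leq1/\beta$ for all $x$.
\end{itemize}
For example, take a network with bounded output, draw all its weights from $\gamma$, and append a trainable gain which starts uniformly in an interval of length of order $1/\beta$ around zero. The density is then $O(\beta)$.

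\subsection{From initialization to training}

Our main result says that what is sufficiently unlikely at initialization remains unlikely for an exponentially long time. Recall $s_*$ from \eqref{eq:law}.

\begin{thm}\label{thm:main}
For every phase task of order $d$ there is $c\in(0,1/6]$ such that the following holds with $s=cs_*$. Consider any network with $J\leq s$ filters and a Gaussian start of size $\Lambda$. For every Borel set $E$ with $\gamma(E)\leq e^{-s}$ and every $t\geq0$,
\begin{equation}\label{eq:main}
\PP[\theta_t\in E]\leq(1+t)\,\Lambda^Ke^{-s/4}.
\end{equation}
\end{thm}

For a closed interval $I\subset(0,\frac12)$, let $\kappa_I$ be the ratio of the maximum to the minimum of $\sum_j|\hat w_j|^2$ on $I$. It is a lower bound for the condition number $\kappa=B/A$, where $A$ and $B$ are the optimal frame bounds of $\Phi$ on $\ell^2(\ZZ)$.

\begin{cor}\label{cor:main}
In the setting of Theorem \ref{thm:main}, let $|I|\geq6/T$. Each of the inequalities
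\[
\err(\theta_t)\geq\frac12-\Big(\frac{s_*}T\Big)^{d/2},
\qquad
\kappa_I(\theta_t)\geq\Big(\frac{|I|\,T}{s_*}\Big)^{1/J}
\]
fails with probability at most $(1+t)\Lambda^Ke^{-s/4}$.
\end{cor}

To interpret this, take $\beta=T^b$ with $1<b<d$, so that $s_*=T^{(d-b)/(d-1)}$. A network of polynomial size is then at chance level up to time $e^{s/8}$, whatever its depth, nonlinearities, pooling, or learning rates. More data does not help, nor does choosing among polynomially many fixed checkpoints. For each $b$, the exponent $(d-b)/(d-1)$ approaches one as $d$ grows. Meanwhile, the condition number diverges in every band if $J=o(\log T)$. Thus the need for logarithmically many filters, which \cite{haider} proposed at initialization, persists during this time.

The proof needs two estimates on the loss. The first is an exponential moment bound of the kind used for tempered posteriors \cite{zhang}. Let $C(\theta)$ and $V(\theta)$ be as in Section \ref{sec:static}, with $h=\tanh g(v,\cdot)$, and put
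\[
\Psi(\theta)=C(\theta)-V(\theta)/16.
\]

\begin{lem}\label{lem:loss}
For every fixed $\theta$, the expectation over the training set satisfies
\[
\EE\big[e^{-\beta L(\theta)}\big]\leq2^{-\beta}e^{\beta\Psi(\theta)}
\qquad\text{and}\qquad
\EE\big[e^{-\beta L(\theta)}\big]\leq e^{-\beta\err(\theta)/2}.
\]
\end{lem}

\begin{proof}
Let $\alpha=\beta/m\leq1/2$. Since $e^{-\ell(z)}=(1+\tanh z)/2$, the expectation equals $2^{-\beta}(\EE(1+yh)^\alpha)^m$. On $(-1,1]$, the second derivative of $(1+z)^\alpha$ is at most $-\alpha/8$. Hence $(1+z)^\alpha\leq1+\alpha(z-z^2/16)$, which gives the first bound. Next, $e^{-\alpha\ell(z)}\leq1$ for all $z$, and $e^{-\alpha\ell(z)}\leq2^{-\alpha}\leq1-\alpha/2$ for $z\leq0$. As $\PP[yf_\theta(x)\leq0]\geq\err(\theta)$, the second bound follows.
\end{proof}

Given the data, the Gibbs measure $\mu=e^{-\beta L}\gamma$ is invariant under \eqref{eq:sde}. Markov kernels preserve inequalities between measures. So if a measure $\nu_t$ evolves by \eqref{eq:sde} and $\lambda>0$ is a constant, then
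\begin{equation}\label{eq:second}
\nu_0\leq\lambda\mu\quad\Longrightarrow\quad\nu_t\leq\lambda\mu\quad\text{for all }t\geq0.
\end{equation}
This is the form of the second law that we take from \cite{harel}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $c\leq1/6$ with $16K_0c^{d-1}\leq1$. We may assume $s\geq4$, since \eqref{eq:main} is trivial otherwise.

\emph{Step 1: the law at time $t$.} The function $\ell$ is $2$-Lipschitz, so $\beta L(\theta_0)\leq\beta\log2+2$. Given the data, the law of $\theta_0$ is therefore at most $e^2\Lambda2^\beta\mu$. We apply \eqref{eq:second} and average over the data with Lemma \ref{lem:loss}. For every Borel set $D$ and every $t$,
\begin{equation}\label{eq:density}
\PP[\theta_t\in D]\leq e^2\Lambda\int_De^{\beta\Psi}\,d\gamma.
\end{equation}

\emph{Step 2: the barrier.} If $\beta\Psi>s/4$, then $V>0$, and the inequality $\Psi\leq4C^2/V$ gives
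\[
\frac{C^2}V>\frac s{16\beta}\geq K_0\Big(\frac sT\Big)^d.
\]
The last step uses $\beta s^{d-1}=c^{d-1}T^d$. Under $\gamma$, the filters are independent of $v$. Applying Theorem \ref{thm:static} for each fixed $v$, we obtain $\gamma(\beta\Psi>s/4)\leq e^{-s}$. By \eqref{eq:density}, the shell $\mathcal S=\{s/4<\beta\Psi\leq s/2\}$ thus satisfies
\begin{equation}\label{eq:shell}
\PP[\theta_t\in\mathcal S]\leq e^2\Lambda e^{-s/2}\qquad\text{for all }t\geq0.
\end{equation}

\emph{Step 3: crossing the barrier.} By variation of constants in \eqref{eq:sde}, the $i$th coordinate of $\theta_t$ is a sum of three terms. The first is at most its initial value in modulus, the second is at most $2\Lambda\beta\Sigma_{ii}$ in modulus, and the third is a centered Gaussian of variance at most $\Sigma_{ii}$. The law of $\theta_0$ is at most $\Lambda\gamma$, so $\sup_t\EE\|\theta_t\|^4\leq\Lambda^K$. Using \eqref{eq:sde} again, an increment of $\theta$ over a time $\delta\leq1$ has fourth moment at most $\Lambda^K\delta^2$. As $\Psi$ is $2\Lambda$-Lipschitz, the corresponding increment of $\beta\Psi$ exceeds one with probability at most $\Lambda^K\delta^2$.

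Divide $[0,t]$ into $\lceil te^{s/4}\rceil$ equal steps. Initially, $\beta\Psi\leq1\leq s/4$. If $\beta\Psi(\theta_t)>s/2$, then either the process lies in $\mathcal S$ at the end of some step, or $\beta\Psi$ increases by more than one in some step. With \eqref{eq:shell}, a union bound gives
\[
\PP[\beta\Psi(\theta_t)>s/2]\leq\lceil te^{s/4}\rceil\,\Lambda^Ke^{-s/2}\leq(1+t)\Lambda^Ke^{-s/4}.
\]
Finally, \eqref{eq:density} bounds the probability of $\theta_t\in E\cap\{\beta\Psi\leq s/2\}$ by $e^2\Lambda e^{-s/2}$. Adding the two bounds proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
It suffices to show that each inequality fails on a set of $\gamma$-measure at most $e^{-s}$. For the first, apply Theorem \ref{thm:static} to $h=\sign g(v,\cdot)$, and use $V\leq1$ and $K_0c^d\leq1$.

For the second, the values of $\sum_j|\hat w_j|^2$ on $I\cap T^{-1}\ZZ$ are i.i.d.\ gamma variables of shape $J$. They form at least $|I|T/3$ disjoint pairs $(X,Y)$. Their distribution function satisfies $F(z/\lambda)\geq\lambda^{-J}F(z)$ for $\lambda\geq1$, so $\PP[X\geq\lambda Y]\geq\lambda^{-J}/2$. Hence $\gamma(\kappa_I<\lambda)\leq\exp(-|I|T\lambda^{-J}/6)$, and this is trivially true for $\lambda<1$ as well. Take $\lambda^J=|I|T/s_*$ and recall that $c\leq1/6$.
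\end{proof}

\subsection{Random versus hand-crafted initialization}

From now on, $T\to\infty$, while $\beta$ and $m\geq2\beta$ depend on $T$ in such a way that
\begin{equation}\label{eq:regime}
\frac\beta{T\log T}\to\infty\qquad\text{and}\qquad\frac{s_*}{\log T}\to\infty.
\end{equation}
In particular, $s_*/T\to0$ and $\beta\leq T^d$. For an elementary task, consider the convnet with one filter and one gain,
\begin{equation}\label{eq:convnet}
f_{w,v}(x)=b\tanh(v)\,\rho\big(P_w(x)\big).
\end{equation}
Here $b>0$ is a constant, and $\rho:\RR\to[-1,1]$ is a fixed smooth function with $\rho(z)=\sign z$ for $|z|\geq1$. We set $H=I$, give $v$ variance one under $\gamma$, and draw $v_0$ uniformly from $[-1/(b\beta),1/(b\beta)]$, independently of $w_0$.

\begin{thm}\label{thm:design}
Consider an elementary phase task, assume \eqref{eq:regime}, and let $0<\eps<1/2$. There are constants $b$ and $t_0$ such that the convnet \eqref{eq:convnet} behaves as follows.
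\begin{enumerate}
\item[(a)] If the initial filter is $w_0\sim\mathcal N(0,T^{-1}I)$, then
$\sup_{t\leq\exp(cs_*/8)}\PP[\err(\theta_t)\leq\frac12-\eps]\to0$.
\item[(b)] If the initial filter is $\psi$, padded with zeros to length $T$, then
$\sup_{t\geq t_0}\PP[\err(\theta_t)\geq\eps]\to0$.
\end{enumerate}
\end{thm}

Part (a) is a case of Corollary \ref{cor:main}, because $\|\nabla_\theta f\|\leq K\sqrt T$ and so $\Lambda$ is polynomial in $T$. Part (b) is proved in the appendix.

The two runs share their architecture, data, noise level, and weight decay, and all $T$ taps are trained in both. By (b), the noise is weak enough to preserve a good solution indefinitely, and the data are plentiful enough to prevent overfitting. The failure in (a) is therefore due to the initial filter alone.

\subsection{Asymptotics of the training time}

There is a simple heuristic for the value of $s_*$. Aligning the phases of a random filter over $s$ frequency bins of width $1/T$ has probability $e^{-\Theta(s)}$. It makes a fraction of order $(s/T)^d$ of the sounds classifiable, and the Gibbs measure rewards this by $e^{\Theta(\beta(s/T)^d)}$. Cost and reward balance when $s$ is of order $s_*$. The next theorem, proved in the appendix, constructs a back-end that exploits this balance.

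\begin{thm}\label{thm:sharp}
Consider a noiseless phase task, assume \eqref{eq:regime}, and let $0<\eps<1/2$. There are a network with $J=1$, a Gaussian start of size at most $T^K$, and learning rates $H$ such that, for large $T$,
\[
\PP[\err(\theta_t)\geq\eps]\leq\eps\qquad\text{for all }t\geq e^{Ks_*}.
\]
\end{thm}

Together with Corollary \ref{cor:main}, this proves \eqref{eq:law} for every noiseless phase task in the regime \eqref{eq:regime}. Among all networks with $J\leq cs_*$ and a Gaussian start of polynomial size, the least time at which the error is below $\eps$ with probability at least $1-\eps$ lies between $e^{cs_*/8}$ and $e^{Ks_*}$. For AM versus FM, it is $\exp(\Theta(T^2/\beta))$. The network of Theorem \ref{thm:sharp} keeps its random filter frozen. Hence training the filters can improve at most the constant in the exponent.

\section{Conclusion}

On tasks carried by the phases of a few partials, we have shown that long Gaussian filters delay Langevin training by a time $\exp(\Theta(s_*))$, and that the filterbank remains ill-conditioned in the meantime if it has few filters. No back-end of polynomial size avoids the delay. On elementary tasks, a hand-crafted initial filter removes it. This gives a rigorous instance of the gap between filterbank design and filterbank learning which motivated \cite{haider}.

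The results are asymptotic and their constants are not optimized. They concern the weights produced by \eqref{eq:sde} from a nearly zero output, on sustained sounds without background noise. They do not cover plain SGD, Adam, averaging of iterates, or labels that are partly visible in the power spectrum. Whether a comparable barrier exists in those settings is open.

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
(a) Let $G$ be the whole circle. Expand $\eta$ as a Fourier series in the phases, with coefficients $\eta_q(\zeta,|a|)$ for $q\in\ZZ^k$. The autocorrelation determines $(\zeta,|a|)$, so $\eta_0=0$. Shift invariance gives $\eta_q\cdot(e^{2\pi\ii q^\top M\zeta}-1)=0$ almost surely. Since $\zeta$ has a density, $\eta_q=0$ unless $q^\top M=0$. A nonzero $q$ with this property has more than $d$ nonzero entries. Every set of $k-d+1$ indices contains one of them, which proves (iii).

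(b) Condition (i) holds with $\Delta=0.005$. Take $G=\{\pm1\}$. The vector $a$ is uniform on the set where $|a|=(\frac12,1,\frac12)$ and $4a_1a_3\bar a_2^2=\pm1$, so (ii) holds. The label $y=4a_1a_3\bar a_2^2$ is odd in both $a_1$ and $a_3$, which gives (iii).

Write $x=\operatorname{Re}z$, where $z$ is the complex sum in \eqref{eq:sound}, and let $\vartheta=2\pi\zeta_2n+\phi'$. Then $|z|^2=(1+\cos\vartheta)^2$ if $y=1$, and $|z|^2=1+\sin^2\vartheta$ if $y=-1$. So $|z|^4$ has mean $27/8+y$. All oscillating terms of
\[
x^4=\tfrac38|z|^4+\tfrac12\operatorname{Re}(z^2|z|^2)+\tfrac18\operatorname{Re}z^4
\]
have frequencies in $[0.005,0.48]$. The average of $x^4$ over any $N$ consecutive samples is thus $81/64+3y/8+O(1/N)$, uniformly in $x$.

(c) Here $k=d+1$. Center the cube at a point whose coordinates are positive, increasing, rationally independent, and of sum less than $1/(2k)$. Then (i) holds if the cube is small. With $G=\{\pm1\}$, condition (ii) holds as in (b). The label $y=a_k\overline{a_1\cdots a_d}$ is odd in every $a_i$, which gives (iii).

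The terms of $x^k$ have frequencies $q^\top M\zeta$ with $\|q\|_1\leq k$. On a small cube, these stay away from $\ZZ$ unless $q=0$ or $q=\pm(1,\dots,1,-1)$. Hence the average of $x^k$ over $N$ consecutive samples is a constant plus $2^{1-k}k!\,y+O(1/N)$.

In both (b) and (c), some power $x^r$ has average $c_0+c_1y+O(1/N)$ with $c_1>0$. Let $\varphi(z)=3(z^r-c_0)/c_1$ for $|z|\leq k+1$, extended to a smooth Lipschitz function. For large $N$, a pure delay $\psi$ gives $yP_\psi(x)\geq5/2$. By \eqref{eq:sound}, a small change of $\hat\psi$ on the occupied frequencies preserves \eqref{eq:margin}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:design}(b)]
Let $\mathcal W$ be the open set of filters with $\sup_\xi|\hat w(\xi)-\hat\psi(\xi)|<1/(k\operatorname{Lip}\varphi)$. For $w\in\mathcal W$, \eqref{eq:sound} and \eqref{eq:margin} give $yP_w(x)\geq1$. The loss then equals
\[
L_0(v)=\ell(b\tanh v),
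\]
whatever the training set. Choose $b$ with $L_0(1)\leq\eps/4$. Since $L_0'<0$, the solution of $\dot v=-L_0'(v)$ with $v(0)=0$ reaches $2$ at a finite time $t_0$.

Let $(\tilde w,\tilde v)$ solve \eqref{eq:sde} with $L_0$ in place of $L$, and with the same initial value and Brownian motion. Its two components are independent of each other and of the data. It agrees with $\theta_t$ until $\tilde w$ leaves $\mathcal W$. With $\lambda=T/\beta\to0$, we have
\[
\tilde w_t=e^{-\lambda t}(\psi+X_t),\qquad X_t=\sqrt{2/\beta}\int_0^te^{\lambda t'}dW^{(w)}_{t'},
\]
where $W^{(w)}$ is the part of $W$ acting on the filter. For each $\xi$, the real and imaginary parts of $\hat X_t(\xi)$ are continuous Gaussian martingales of variance at most $KT/\beta$ on $[0,t_0]$. By Bernstein's inequality, $\sup_\xi|\hat X_t(\xi)|$ is at most twice the maximum over $16T$ equispaced frequencies. The reflection principle and a union bound show that $\tilde w$ leaves $\mathcal W$ by time $t_0$ with probability at most $KTe^{-\beta/(KT)}$, which tends to zero.

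Since $L_0'$ is Lipschitz, Gronwall's inequality gives $\tilde v_{t_0}\to2$ in probability. So the event $\mathcal A$ that $\tilde w$ stays in $\mathcal W$ up to $t_0$ and that $\tilde v_{t_0}\in[1,3]$ has probability $1-o(1)$. Given the data, let $\nu$ be the law of $\theta_{t_0}$ restricted to $\mathcal A$.

We now bound the density of $\nu$. The vector $\tilde w_{t_0}$ is Gaussian with covariance $(1-e^{-2\lambda t_0})T^{-1}I$. On $\mathcal W$, Parseval's identity gives $\|w\|\leq K$. There, the density of $\tilde w_{t_0}$ with respect to $\mathcal N(0,T^{-1}I)$ is at most
\[
(1-e^{-2\lambda t_0})^{-T/2}e^{KT}\leq(K\beta/T)^{T/2}=e^{o(\beta)}.
\]
For a fixed Brownian path, the map $v_0\mapsto\tilde v_{t_0}$ has derivative at least $e^{-Kt_0}$, because the drift has a bounded derivative. So $\tilde v_{t_0}$ has density at most $K\beta$ on $[1,3]$ with respect to $\mathcal N(0,1)$. Hence $\nu\leq e^{o(\beta)}\gamma$. As $L(\theta_{t_0})\leq\eps/4$ on $\mathcal A$, we obtain $\nu\leq e^{\beta\eps/4+o(\beta)}\mu$, with a factor that does not depend on the data.

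We apply \eqref{eq:second} from time $t_0$ and average with the second bound of Lemma \ref{lem:loss}. For all $t\geq t_0$,
\[
\PP[\err(\theta_t)\geq\eps]\leq\PP[\mathcal A^c]+e^{\beta\eps/4+o(\beta)}e^{-\beta\eps/2}.
\]
The right side tends to zero and does not depend on $t$.
\end{proof}

For the last proof we recall three facts from \cite[Ch.~4]{bgl}. The standard Gaussian measure has Poincar\'e constant one. Reweighting a measure by $e^{-U}$ multiplies this constant by at most $e^{\sup U-\inf U}$. The constant of a product measure is the largest constant of its factors.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\emph{Step 1: the network.} Smooth compactly supported functions on $\RR^d\times(\CC\setminus\{0\})^k$ are dense in $L^1$ of the law of $(\zeta,a)$. The task is noiseless, so by approximating a large multiple of $y$ we find such a function $\chi$ with
\[
\EE\,\ell\big(y\chi(\zeta,a)\big)\leq\eps^2/100.
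\]
We will choose a large $R$, then a small $\delta$, then a large $\lambda$, all independent of $T$. Put $q=\lambda s_*$, so that $\log T\leq q\leq T$ for large $T$. Cover the support of $\zeta$ by at most $K(T/q)^d\leq T^d$ disjoint cubes $Q$ of side $q/T$. Divide the frequency axis into bins $I$ of length $\delta/T$, with centers $\xi_I$. As $\zeta$ ranges over one cube, the partials meet at most $Kq/\delta$ bins.

Each cube gets a real parameter $v_Q$, and a complex parameter $v_{Q,I}$ for each of these bins. All real coordinates of $v$ have variance one under $\gamma$. Let $\clip:\CC\to\CC$ be smooth, bounded, Lipschitz, and equal to the identity on $\{|z|\leq R\}$. Let the gate $\omega:\RR\to[0,1]$ be smooth and $2$-Lipschitz, zero below $\sqrt{2d\log T}$, and one above $\sqrt{2d\log T}+1$. With $z_i=a_i\hat w(\xi_i)$, define
\[
f_\theta(x)=\omega(v_Q)\,\chi\Big(\zeta,\big(\clip(v_{Q,I_i})\clip(z_i)\big)_{i\leq k}\Big),
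\qquad\zeta\in Q,\quad\xi_i\in I_i.
\]
This is a measurable function of $(v,\Phi x)$. Indeed, if $\Phi x$ contains $k$ partials, then it determines their ordered frequencies, hence $\zeta$, and the $z_i$. Otherwise some $z_i$ vanishes, and so does $f_\theta(x)$. The function is smooth in $\theta$, with gradient at most $K\sqrt T$.

Under $\gamma$, all $v_Q$ are below $\sqrt{2d\log T}$ with probability at least $1/2$. Let $\theta_0$ follow $\gamma$ conditioned on this event. The initial output is zero, so this is a Gaussian start of polynomial size. Set $H=0$ on the filter and $H=1$ on $v$.

\emph{Step 2: a set of good parameters.} Given $w$, put $v_I^*=1/\hat w(\xi_I)$ if $|\hat w(\xi_I)|\geq2/R$, and $v_I^*=0$ otherwise. Let $\mathcal G$ be the set of $v$ such that $\omega(v_Q)=1$ and $|v_{Q,I}-v_I^*|\leq\delta$ for all $Q$ and $I$.

Uniformly in $\xi\in[\Delta,\frac12-\Delta]$, the law of $\hat w(\xi)$ tends to the standard complex Gaussian law. Also, $\EE|\hat w(\xi)-\hat w(\xi_I)|^2\leq(2\pi\delta)^2$ for $\xi\in I$. If $R$ is large and $\delta$ is small, then with probability as close to one as we wish over $(w,x)$, we have for all $i$
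\[
3/R\leq|\hat w(\xi_i)|\leq R,\qquad|\hat w(\xi_i)-\hat w(\xi_{I_i})|\leq\sqrt\delta\leq1/R.
\]
In that case, for every $v\in\mathcal G$, the clipping is inactive and $|v_{Q,I_i}z_i-a_i|\leq2R\sqrt\delta$. As $\chi$ is bounded and Lipschitz, we can fix $R$ and $\delta$ so that $\EE\sup_{v\in\mathcal G}\ell(yf_\theta(x))\leq\eps^2/50$ for large $T$. By Markov's inequality over the filter and the training set,
\begin{equation}\label{eq:good}
\sup_{v\in\mathcal G}L(w,v)\leq\eps/8
\end{equation}
holds with probability at least $1-\eps/6$.

Let $\gamma_v$ be the marginal of $\gamma$ on $v$. Each gate equals one with probability at least $T^{-K}$. Since $|v_I^*|\leq R/2$, each condition on a $v_{Q,I}$ has probability at least $1/K$. So, with $K$ independent of $\lambda$,
\[
-\log\gamma_v(\mathcal G)\leq K(T/q)^d(q+\log T)\leq2K\lambda^{1-d}\beta.
\]
Fix $\lambda\geq1$ such that this is at most $\beta\eps/8$.

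Given $w$ and the data, let $\pi=Z^{-1}e^{-\beta L}\gamma_v$ be the Gibbs law of $v$. When \eqref{eq:good} holds, $Z\geq e^{-\beta\eps/4}$. Lemma \ref{lem:loss} then gives
\begin{equation}\label{eq:equilibrium}
\EE\big[\pi(\err\geq\eps)\big]\leq\eps/6+e^{\beta\eps/4}e^{-\beta\eps/2}.
\end{equation}

\emph{Step 3: mixing.} Each example involves the parameters of one cube only. So $\pi$ is a product over the cubes. If $m_Q$ examples fall into $Q$, then its factor is a standard Gaussian measure reweighted by $e^{-U_Q}$, with $0\leq U_Q\leq K\beta m_Q/m$.

Each cube has probability at most $K(q/T)^d=K\lambda^ds_*/\beta$. Moreover, $ms_*/\beta\geq2s_*$ and $s_*/\log T\to\infty$. By Chernoff's bound and a union bound, all $m_Q$ are at most $Kms_*/\beta$ with probability $1-o(1)$. Then $\pi$ has Poincar\'e constant at most $e^{Ks_*}$, and the dynamics of $v$ has spectral gap at least $\beta^{-1}e^{-Ks_*}$.

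The initial loss is $\log2$ and $Z\leq1$, so the initial density with respect to $\pi$ is at most $2^{\beta+1}$. The total variation distance to $\pi$ at time $t$ is therefore at most
\[
2^{\beta+1}\exp\big(-t\,\beta^{-1}e^{-Ks_*}\big).
\]
This tends to zero uniformly for $t\geq\beta^2e^{Ks_*}$. Since $\log\beta=o(s_*)$, the factor $\beta^2$ can be absorbed into $K$. With \eqref{eq:equilibrium}, we conclude that $\PP[\err(\theta_t)\geq\eps]\leq\eps/6+o(1)$ for all $t\geq e^{Ks_*}$.
\end{proof}

\end{document}
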